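# Two-Stage Submodular Maximization: From Cardinality to Knapsacks for Free, and to Matroids at a Price

Claude

*Autonomous unpublished manuscript*

**Abstract:** In two-stage submodular maximization, a set of articles is chosen under a first-stage constraint, and each of $m$ categories then takes its best feasible subset. We show that an algorithm for a cardinality first stage automatically yields algorithms for knapsacks and matroids. This holds for every class of second-stage constraints closed under parallel copies, where each category may have its own constraint. For constant $\alpha$, an $\alpha$-approximation that also returns the second-stage sets gives an $(\alpha+\varepsilon)$-approximation under a knapsack. Assuming NP $\ne$ RP, any $\alpha$-approximation gives an $O(\alpha^2\log\alpha/\log\log\alpha)$-approximation under every matroid. If the second-stage sets have bounded size, the factor improves to $O(\alpha\log\alpha/\log\log\alpha)$, and we construct classes for which this order is optimal. Hence a matroid can be strictly harder than a knapsack in two stages, although both have threshold $1-\mathrm e^{-1}$ in one stage.

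**Key words:** submodular function; two-stage optimization; knapsack constraint; matroid; black-box reduction

## 1 Introduction

We study the Combinatorial Representation Problem. There are $n$ articles, forming a set $V$, and $m$ categories. Category $j$ has a normalized monotone submodular function $f_j$ and a family $\mathcal I_j$ of feasible sets. Given a first-stage family $C_1$, the problem is

$$\max_{S\in C_1}F(S):=\sum_{j=1}^m g_j(S),\qquad g_j(S):=\max\{f_j(T):T\subseteq S,\ T\in\mathcal I_j\}.\tag{1}$$

The function $F$ need not be submodular, so different choices of $C_1$ have been treated separately.

The problem was introduced in Ref. [2] with cardinality constraints in both stages. With a cardinality first stage, the authors of Ref. [3] obtained the ratio $\frac12(1-\mathrm e^{-2})$ for a second-stage matroid. The authors of Ref. [4] obtained $\frac1{k+1}(1-\mathrm e^{-(k+1)})$ for $k$ matroids; see Ref. [5] for a recent summary. In Ref. [1], the starting point of this work, Liu, Jin, Du, and Zhang replaced the cardinality constraint by a knapsack and obtained half of the latter ratio.

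For a single monotone submodular function, cardinality, knapsack, and matroid constraints all have threshold $1-\mathrm e^{-1}$ [6–8]. We ask what a change of first-stage constraint costs in Eq. (1), whatever the second stage is.

Fix any class of second-stage constraints closed under parallel copies. Suppose that it has an $\alpha$-approximation under a cardinality constraint, for a constant $\alpha\ge1$, on instances where the $\mathcal I_j$ may differ. Our contributions are the following.

- **A knapsack costs nothing (Theorem 1).** If the algorithm also returns the second-stage sets, there is an $(\alpha+\varepsilon)$-approximation under a knapsack. In particular, the ratio of Ref. [1] can be doubled, up to $\varepsilon$.
- **A matroid has a bounded price (Theorem 2).** Assuming NP $\ne$ RP, there is an $O(\alpha^2\log\alpha/\log\log\alpha)$-approximation under every matroid. For second-stage sets of bounded size, the factor is $O(\alpha\log\alpha/\log\log\alpha)$.
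- **The last bound is tight (Theorems 3 and 4).** Assuming NP $\ne$ RP, some classes with additive objectives require this order. A separation already occurs for additive objectives over $k$-systems of bounded rank, with $k\ge2$. There a knapsack admits the factor $k/(1-\mathrm e^{-k})+\varepsilon$, while a partition matroid admits no constant factor below $k+1$.

We know of no earlier transfer theorem or separation of this kind. Theorem 2 uses no exchange property of the second stage. Instead, a hardness reduction shows that the existence of the cardinality algorithm forces independent sampling to perform well. We then cover almost all of an independent sample by a few independent sets of the matroid.

The closest earlier work on the hardness side is that of Feige [6] and of Barman, Fawzi, and Fermé [9] on coverage objectives, and Lemma 3 adapts their reduction. Several other ideas are borrowed.

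- Correlation gaps and contention resolution come from Refs. [10, 11].
- Section 3 uses enumeration as in Refs. [7, 12], and a splitting of elements similar to that of Ref. [13].
- Algorithm 2 implements the idea of metarounding [14] by online gradient steps [15].
- Algorithm 3 is related to the Poisson exchange process of Ref. [16] and to the results on matroid unions in Ref. [17].
- Lemma 9 uses the perturbed weights of Refs. [18, 19].

Section 2 collects definitions and tools. Sections 3 and 4 give the reductions for knapsacks and matroids. Section 5 proves the separations, and Section 6 concludes.

## 2 Preliminary

A *constraint* is a nonempty family of sets closed under taking subsets. Its *rank* is the largest size of a member. It is a *$k$-system* if, for every set $X$, the sizes of the maximal feasible subsets of $X$ are within a factor $k$ of each other.

**Definition 1** For a constraint $\mathcal I$ on $V$ and a map $\tau:V'\to V$, let
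$$\mathcal I^\tau=\{T\subseteq V':\tau\text{ is injective on }T\text{ and }\tau(T)\in\mathcal I\}.$$
Thus $\mathcal I^\tau$ replaces each element by zero or more parallel copies. A *class* $\mathcal K$ is a collection of constraints closed under this operation, together with a choice of objectives: either all normalized monotone submodular functions or all nonnegative additive functions. An instance belongs to $\mathcal K$ if each of its categories does.

Intersections of $k$ matroids, $k$-systems, and matchings in multigraphs are examples.

Let a category $(f,\mathcal I)$ of $\mathcal K$ have second-stage value $g$, and let $J\subseteq V'$. Then $\mathcal K$ has a category with second-stage value
$$S\mapsto g(\tau(S\cap J)).\tag{2}$$
Its constraint is $\mathcal I^\tau$. Its objective is $f(\tau(T\cap J))$, or $\sum_{e\in T\cap J}f(\{\tau(e)\})$ in the additive case.

**Definition 2** An *$\alpha$-approximation* is a randomized algorithm that uses value and feasibility oracles, runs in expected polynomial time, and returns $S\in C_1$ with $\mathbb EF(S)\ge\mathrm{OPT}/\alpha$. It is *explicit* if it also returns sets $T_j\subseteq S$, with $T_j\in\mathcal I_j$ and $\mathbb E\sum_jf_j(T_j)\ge\mathrm{OPT}/\alpha$.

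Throughout, $\alpha$ and $\varepsilon$ are constants, and $O$ is an optimal solution of Eq. (1).

**Definition 3** For a category $(f,\mathcal I)$ and $x\in[0,1]^V$, let $g^+(x)$ be the maximum of $\mathbb E_{T\sim\mu}f(T)$ over distributions $\mu$ on $\mathcal I$ with marginals at most $x$. Let $\Pi(x)$ contain each $e$ independently with probability $1-\mathrm e^{-x_e}$. The *correlation gap* $\gamma(\mathcal K)$ is the largest $\gamma\le1$ such that
$$\mathbb E\,g(\Pi(x))\ge\gamma\,g^+(x)$$
for every category of $\mathcal K$ and every $x$.

By monotonicity, it suffices to check $\mathbb Eg(\Pi(z))\ge\gamma\,\mathbb E_\mu f$ when $z$ is the vector of marginals of $\mu$.

Put $F^+=\sum_jg_j^+$. If a random set $R$ has marginals at most $x$, then $F^+(x)\ge\mathbb EF(R)$. Also $F^+(bx)\ge bF^+(x)$ for $b\in[0,1]$. If the class has bounded rank, the distributions have polynomially many variables, so $F^+$ can be maximized over a matroid polytope by linear programming.

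**Proposition 1** For every $S$ there are weights $a_e\ge0$ with $a(S)=F(S)$ and $a(A)\le F(A)$ for all $A\subseteq S$. Consequently $F$ is subadditive. Also, a random subset that contains each element of $S$ with probability at least $p$ has expected value at least $pF(S)$.

**Proof** Order an optimal set $T_j\subseteq S$ of each category. Give each element of $T_j$ its marginal value over its predecessors, and sum over $j$. Submodularity gives $a(A)\le\sum_jf_j(A\cap T_j)\le F(A)$. ■

The next property is from Ref. [20].

**Proposition 2** For bases $A,B$ of a matroid there is a bijection $\pi:A\to B$, equal to the identity on $A\cap B$, such that $B-\pi(a)+a$ is a base for every $a\in A$.

Such a bijection can be found by bipartite matching.

An instance of *$q$-ary Label Cover* is a regular $q$-uniform hypergraph on a vertex set $U$, with a label set $\Sigma$ and a color set $\Lambda$. Each hyperedge $(u_1,\ldots,u_q)$ has its own maps $\pi_1,\ldots,\pi_q:\Sigma\to\Lambda$. The following is Proposition 3.2 of Ref. [9].

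**Proposition 3** For all $q\ge2$ and $\delta>0$, and a sufficiently large constant $|\Lambda|$, it is NP-hard to distinguish the following cases.

- **Yes:** Some labeling gives, in every hyperedge, the same color to all $q$ vertices.
- **No:** Under every labeling, at most a $\delta$ fraction of the hyperedges have two vertices of the same color.

Suppose each vertex has a list of at most $K$ labels. A hyperedge has a *collision* if listed labels at two of its vertices receive the same color. In the No case, at most a $\delta K^2$ fraction of the hyperedges have a collision. This follows by choosing a random label from each list.

Both reductions use the following construction.

**Definition 4** Split each article $e$ into $s_e\ge1$ parallel *pieces*. A *scenario* $\omega$ selects one piece $\omega(e)$ of every article. For a set $Z$ of pieces, let $R_\omega(Z)=\{e:\omega(e)\in Z\}$. Given a list $\Omega$ of scenarios, the *split instance* has one category of value $g_j(R_\omega(Z))$ for each $j$ and each $\omega\in\Omega$.

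By Eq. (2), the split instance belongs to $\mathcal K$. Its objective is $\sum_{\omega}F(R_\omega(Z))$. A second-stage set of category $(j,\omega)$ yields a member of $\mathcal I_j$ inside $R_\omega(Z)$ with the same value. If the original categories share one constraint, so do the new ones.

## 3 Two-Stage Submodular Maximization Subject to a Knapsack Constraint

Here $C_1=\{S:c(S)\le B\}$ with $c\ge0$. Let $\mathcal A$ be an explicit $\alpha$-approximation for $\mathcal K$ under a cardinality constraint.

### 3.1 Algorithm

Assume that $1/\varepsilon\ge2$ is an integer, and put $h=\varepsilon^{-4}$ and $Q=n/\varepsilon$. A *guess* is a pair $D\subseteq H\subseteq V$ with $|H|=h$, $|D|=\varepsilon h$, and $c(H)\le B$. For a guess, let
$$c_{\min}=\min_{e\in H}c_e,\qquad W=\{e\notin H:c_e\le c_{\min}\},\qquad V'=W\cup(H\setminus D).$$
Define normalized costs by $\bar c_e=0$ on $H\setminus D$ and
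$$\bar c_e=\frac{c_e}{B-c(H)+\varepsilon hc_{\min}}\quad(e\in W),$$
where $0/0=0$. Then $\bar c_e\le\varepsilon^3$. Since $c(D)\ge\varepsilon hc_{\min}$, every $S\subseteq V'$ with $\bar c(S)\le1$ satisfies $c(S)\le B$.

**Algorithm 1** Split and select

1. Record every $S\in C_1$ with $|S|\le h$, together with optimal second-stage sets.
2. For every guess, do the following.
   - Split each $e\in V'$ into $s_e=\lfloor Q\bar c_e\rfloor+1$ pieces, and let $M=\sum_es_e$.
   - Draw a list $\Omega$ of $n^2\varepsilon^{-2}(M+1/\varepsilon)$ independent uniform scenarios.
   - Run $\mathcal A$ on the split instance with cardinality bound $(1-\varepsilon)Q$, obtaining $Z$.
   - Record each $R_\omega(Z)$ of normalized cost at most 1, with the second-stage sets supplied by $\mathcal A$.
3. Return the record with the largest $\sum_jf_j(T_j)$.

### 3.2 Analysis

If $|O|\le h$, Step 1 finds an optimum. Otherwise, let $H$ consist of the $h$ most expensive articles of $O$. Let $D$ consist of the $\varepsilon h$ articles of $H$ that are lightest under the weights of Proposition 1 for $O$. We analyze this guess.

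**Lemma 1** For every $\Omega$, the split instance has optimum at least $(1-3\varepsilon)|\Omega|\,\mathrm{OPT}$.

**Proof** We have $O\setminus D\subseteq V'$, $\bar c(O\setminus D)\le1$, and $F(O\setminus D)\ge(1-\varepsilon)\mathrm{OPT}$. The articles of $O\setminus D$ have at most $Q+n=(1+\varepsilon)Q$ pieces, which together have value $|\Omega|F(O\setminus D)$. By Proposition 1 for the split instance, some set of at most $(1-\varepsilon)Q$ pieces retains a fraction $\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon$ of this value. ■

**Lemma 2** With probability at least $1-\varepsilon$ over $\Omega$, every $Z$ with $|Z|\le(1-\varepsilon)Q$ satisfies
$$\sum_{\omega\in\Omega:\ \bar c(R_\omega(Z))>1}F(R_\omega(Z))\le9\varepsilon|\Omega|\,\mathrm{OPT}.$$

**Proof** Fix $Z$, and let $X=\bar c(R_\omega(Z))$ for a uniform scenario $\omega$. Articles enter $R_\omega(Z)$ independently, and each piece of $e$ in $Z$ contributes $\bar c_e/s_e\le1/Q$ to $\mathbb EX$. Thus $\mathbb EX\le1-\varepsilon$ and $\operatorname{Var}X\le\varepsilon^3$. Hence
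$$\mathbb E[X\mathbf 1_{X>1}]=\Pr[X>1]+\mathbb E(X-1)^+\le\varepsilon+\varepsilon^{3/2}\le2\varepsilon.$$
Since $0\le X\le n$, Hoeffding's inequality shows that the average of $X\mathbf 1_{X>1}$ over $\Omega$ exceeds $3\varepsilon$ with probability at most $\mathrm e^{-2(M+1/\varepsilon)}$. A union bound over the $2^M$ sets $Z$ leaves failure probability at most $\varepsilon$.

Every normalized cost is at most $1/2$. So a set of normalized cost $X>1$ can be packed greedily into at most $2X+1\le3X$ feasible sets. By subadditivity its value is at most $3X\cdot\mathrm{OPT}$, and the lemma follows. ■

**Theorem 1** If a class has an explicit $\alpha$-approximation under a cardinality constraint, then for every $\varepsilon>0$ it has an explicit $(\alpha+\varepsilon)$-approximation under a knapsack constraint. The same holds when both problems are restricted to instances whose categories share one constraint.

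**Proof** Algorithm 1 has polynomially many guesses, pieces, and scenarios. Condition on the event of Lemma 2. By Lemma 1, the second-stage sets returned by $\mathcal A$ have expected total value at least $(1-3\varepsilon)|\Omega|\mathrm{OPT}/\alpha$. At most $9\varepsilon|\Omega|\mathrm{OPT}$ of this belongs to unrecorded scenarios. The best record has at least a $1/|\Omega|$ fraction of the remainder.

Removing the conditioning gives expected value at least $(1/\alpha-13\varepsilon)\mathrm{OPT}$. Now rescale $\varepsilon$. ■

The replacement greedy algorithm of Ref. [4] is explicit, which gives the following corollary.

**Corollary 1** For fixed $k$, the problem of Ref. [1], with a first-stage knapsack and $k$ shared second-stage matroids, admits the ratio $\frac1{k+1}(1-\mathrm e^{-(k+1)})-\varepsilon$.

## 4 Two-Stage Submodular Maximization Subject to a Matroid Constraint

Here $C_1$ is the family of independent sets of a matroid $\mathcal M$, with polytope $P$ and rank $\rho\ge1$. We delete loops, so $P$ contains every unit vector. Let $\mathcal A$ be any $\alpha$-approximation for $\mathcal K$ under a cardinality constraint.

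### 4.1 Algorithm

The first algorithm uses $\mathcal A$ to find a fractional solution.

**Algorithm 2** Fractional solution

1. Set $c^1=0$. For $t=1,\ldots,n^2$, do the following.
   - Let $v^t$ maximize $c^t\cdot v$ over $P$. Put $\bar c=c^t/(c^t\cdot v^t)$, or $\bar c=0$ if $c^t=0$.
   - Split $e$ into $s_e$ pieces, where $s_e$ is the least power of two that is at least $\max\{1,n\bar c_e\}$.
   - Use $\max_es_e$ scenarios, the $i$-th of which selects piece $i\bmod s_e$ of each $e$.
   - Run $\mathcal A$ with cardinality bound $3n$. Let $y^t_e$ be the fraction of the pieces of $e$ that it chooses.
   - Put $d^t=y^t/3-v^t$, and let $c^{t+1}$ be the projection of $c^t+d^t/n$ onto $[0,1]^V$.
2. Return $x=\bar y/6$, where $\bar y$ is the average of the vectors $y^t$.

The second algorithm rounds $x$. Write $x$ as a convex combination of independent sets, which can be done in polynomial time [21]. Add $\rho$ free dummy elements, truncate to rank $\rho$, and pad these sets with dummies. This gives a distribution $\mathcal D$ on bases whose marginals on $V$ are $x$.

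Let $L$ be the least integer with $L!\ge4\alpha$. Then $L=O(\log\alpha/\log\log\alpha)$ as $\alpha\to\infty$.

**Algorithm 3** Cascade rounding

1. Start with arbitrary bases $B_1,\ldots,B_L$.
2. At each arrival of a rate-$\rho$ Poisson process on $[0,1]$, do the following.
   - Draw a fresh base $B_0\sim\mathcal D$, and find bijections $\pi_i:B_{i-1}\to B_i$ as in Proposition 2.
   - Choose $e_0\in B_0$ uniformly, and put $e_i=\pi_i(e_{i-1})$ for $i=1,\ldots,L$.
   - Simultaneously replace each $B_i$, $i\ge1$, by $B_i-e_i+e_{i-1}$.
3. Put $S_i=B_i\cap V$, and return $S_i$ for a uniform $i\in\{1,\ldots,L\}$.

### 4.2 Analysis

We first turn the existence of $\mathcal A$ into a probabilistic inequality.

**Lemma 3** If NP $\ne$ RP, then $\gamma(\mathcal K)\ge1/(2\alpha)$.

**Proof** Suppose not. Then some category $(f,\mathcal I)$ on a set $E$, and some distribution $\mu$ on $\mathcal I$ with marginals $z$, satisfy
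$$2\,\mathbb Eg(\Pi(z))<\mathbb E_\mu f/\alpha.$$
The objectives on $E$ form a rational polyhedral cone, so by continuity we may assume that $f$ and $\mu$ are rational.

For $q\ge|E|$, a *draw* equals $e\in E$ with probability $z_e/q$ and is empty otherwise. Let $G_q$ be the expected value of $g$ on $q$ independent draws. By the Poisson limit theorem, $G_q\to\mathbb Eg(\Pi(z))$. Choose $q$, then $K$, and then $\delta$, so that
$$\beta:=2G_q+(q/K+\delta K^2)g(E)<\mathbb E_\mu f/\alpha.\tag{3}$$

Given a $q$-ary Label Cover instance, take $U\times\Sigma$ as the articles and $|U|$ as the cardinality bound. A *table* assigns to each color $b$, independently, a set $T_b\sim\mu$ and a uniform injection $T_b\to\{1,\ldots,q\}$. This distribution is uniform on a list of tables of constant length.

Create one category for each hyperedge $(u_1,\ldots,u_q)$ and each table in the list. In this category, an article $(u_i,a)$ of color $b=\pi_i(a)$ is a copy of the element of $T_b$ sent to $i$, if there is one. All other articles are ignored. By Eq. (2), the instance belongs to $\mathcal K$. We measure a solution by its average value over the categories.

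In the Yes case, the labeling supplies a complete set $T_b$ to every category. Its average value is $\mathbb E_\mu f$.

In the No case, fix $S$ with $|S|\le|U|$. By regularity, at most a $q/K$ fraction of the hyperedges contain a vertex with more than $K$ chosen labels. At most a further $\delta K^2$ fraction have a collision.

Consider any remaining hyperedge, and let $N$ be the number of chosen articles at its vertices. These articles realize at most $N$ distinct pairs (position, color), and distinct pairs have distinct colors. Over a random table, they therefore supply at most $N$ independent draws. By subadditivity, their expected value is at most $\lceil N/q\rceil G_q\le(1+N/q)G_q$. By regularity, the average of $N$ over all hyperedges is at most $q$. Hence $S$ has average value at most $\beta$.

Since $(f,\mathcal I)$ is fixed, the oracles and $F$ can be evaluated in polynomial time. Average values are at most $g(E)$. By Inequality (3), $\mathcal A$ exceeds $\beta$ with constant probability in the Yes case, and it never does so in the No case. Thus NP $=$ RP. ■

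**Lemma 4** Algorithm 2 returns $x\in P$ with $\mathbb EF^+(x)\ge\mathrm{OPT}/(6\alpha)$.

**Proof** In every round, $\bar c_e\le1$, $\bar c(O)\le1$, and $s_e\le1+2n\bar c_e$. So the split instance has polynomial size, and all pieces of $O$ fit within the bound $3n$.

Let $Z$ be the output of $\mathcal A$ in round $t$. For a uniform $\omega\in\Omega$, the set $R_\omega(Z)$ has expected value at least $\mathrm{OPT}/\alpha$. Given $Z$, its marginals are $y^t$, because each $s_e$ divides $|\Omega|$. Choose a uniform round and scenario, and keep the resulting set with probability $1/6$. This random set has marginals $x$, which proves the value bound.

For feasibility, $\bar c_e/s_e\le1/n$ gives $\bar c\cdot y^t\le3$, and hence $c^t\cdot d^t\le0$. Also $\|d^t\|^2\le n$. Therefore every $c\in[0,1]^V$ satisfies
$$\|c^{t+1}-c\|^2\le\|c^t-c\|^2-\frac2n\,c\cdot d^t+\frac1n.$$
Summing over the $n^2$ rounds gives $c\cdot\bar d\le1$, where $\bar d$ is the average of the vectors $d^t$. So the positive part $\bar d^+$ has coordinate sum at most 1 and lies in $P$. If $\bar v$ is the average of the vectors $v^t$, then $0\le x\le(\bar v+\bar d^+)/2\in P$. Hence $x\in P$. ■

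**Lemma 5** Let $N_e$ count the steps of Algorithm 3 with $e_0=e$. The variables $N_e$, $e\in V$, are independent Poisson variables with means $x_e$, and
$$\mathbb E\big[N_e\,\mathbf 1\{e\notin S_1\cup\cdots\cup S_L\}\big]\le x_e/L!.$$

**Proof** The elements $e_0$ are independent across steps, and $\Pr[e_0=e]=x_e/\rho$. This proves the first claim.

Whenever $e_0=e$, create a token for $e$ at level 1. At each later step, a token for $e$ at level $i\le L$ moves to level $i+1$ if $e_i=e$. The update rule maintains $e\in B_i$ while the token is at level $i\le L$.

Given the past, $e_i$ is uniform in $B_i$, because the maps are bijections. So a token moves at rate 1, for at most one unit of time. It passes level $L$ with probability at most $\Pr[\mathrm{Poisson}(1)\ge L]\le1/L!$. If $e$ lies in no $S_i$, then all $N_e$ of its tokens have passed level $L$. ■

The discarded articles might be the ones a category values most. The next lemma controls this loss.

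**Lemma 6** Let $N_e$ be independent Poisson variables with means $x_e$. Suppose random sets $S_1,\ldots,S_L$ satisfy $\mathbb E[N_e\mathbf 1\{e\notin\bigcup_iS_i\}]\le\eta x_e$ for every $e$. Then
$$\sum_{i=1}^L\mathbb EF(S_i)\ge(\gamma(\mathcal K)-\eta)F^+(x).$$

**Proof** Fix a category $(f,\mathcal I)$ and a distribution $\mu$ attaining $g^+(x)$. For each $T$ in the support of $\mu$ and each $e\in T$, create a copy $(e,T)$, with $\tau(e,T)=e$. Order each $T$, and let $w(e,T)$ be the marginal value of $e$ over its predecessors. On sets of copies, define
$$\tilde f(X)=\min_{Y\subseteq X}\{f(\tau(Y))+w(X\setminus Y)\}.$$
This is the convolution of a monotone submodular function with a nonnegative additive function, so it is monotone submodular [21]. For an additive class, use $\tilde f=w$ instead. In both cases $(\tilde f,\mathcal I^\tau)$ belongs to $\mathcal K$, and
$$f(\tau(Y))\ge\tilde f(X)-w(X\setminus Y)\qquad(Y\subseteq X\in\mathcal I^\tau).\tag{4}$$
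Moreover $\tilde f(T\times\{T\})=f(T)$, because $f(\tau(Y))\ge w(Y)$ for all $Y\subseteq T\times\{T\}$.

Give each of the $N_e$ points at $e$ an independent mark. The mark equals $T\ni e$ with probability $\mu(T)/x_e$ and is void otherwise. The set of marked copies is distributed as $\Pi(z)$, where $z(e,T)=\mu(T)$. So its best feasible subset $X$ satisfies
$$\mathbb E\tilde f(X)\ge\gamma(\mathcal K)g^+(x).$$

Let $Y$ consist of the copies in $X$ whose articles lie in $\bigcup_iS_i$. The marks are drawn independently of the sets $S_i$, so
$$\mathbb Ew(X\setminus Y)\le\sum_{e:\,x_e>0}\eta x_e\sum_{T\ni e}\frac{\mu(T)}{x_e}w(e,T)=\eta g^+(x).$$
Inequality (4) now gives $\mathbb Eg(\bigcup_iS_i)\ge(\gamma(\mathcal K)-\eta)g^+(x)$. Apply subadditivity and sum over the categories. ■

**Theorem 2** Assume NP $\ne$ RP. Suppose a class has an $\alpha$-approximation under a cardinality constraint, on instances where categories may have different constraints. Let $L$ be the least integer with $L!\ge4\alpha$.

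(a) The class has a $24\alpha^2L$-approximation under every matroid.

(b) If the class has bounded rank, it has an explicit $4\alpha L$-approximation under every matroid.

**Proof** By Lemmas 3, 5, and 6, Algorithm 3 turns any $x\in P$ into an independent set of expected value at least
$$\frac1L\Big(\frac1{2\alpha}-\frac1{L!}\Big)F^+(x)\ge\frac{F^+(x)}{4\alpha L}.$$
For (a), take $x$ from Algorithm 2 and use Lemma 4. For (b), maximize $F^+$ over $P$ exactly, so that $F^+(x)\ge\mathrm{OPT}$, and find the second-stage sets by enumeration. ■

Part (a) returns only $S$, as Eq. (1) requires. If $\mathcal A$ is explicit, running it once more on $S$ gives second-stage sets at a further factor $\alpha$.

**Corollary 2** Under the hypotheses of Theorem 2, the class has a $96p\alpha^3$-approximation under the intersection of any $p$ matroids.

**Proof** Lemma 4 applies unchanged to the intersection of the $p$ matroid polytopes. We use the following result of Ref. [11]. If elements are sampled independently with probability vector in $b$ times a matroid polytope, one can efficiently find an independent subset that keeps each sampled element with conditional probability at least $1-b$.

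Take $b=1/(4\alpha p)$, and draw independent Poisson variables $N_e$ with means $bx_e$. Apply this result to $\{e:N_e\ge1\}$ in each matroid, and intersect the outputs. Lemma 6 applies to $bx$ with $L=1$ and $\eta=1/(4\alpha)$. The expected value is at least $b\,\mathbb EF^+(x)/(4\alpha)\ge\mathrm{OPT}/(96p\alpha^3)$. ■

## 5 Separating Matroid Constraints from Knapsack Constraints

We consider two classes, both with additive objectives. The first is that of $k$-systems of bounded rank.

For the second, call a constraint *$r$-sided* if it has rank at most $r$ and its ground set is partitioned into $r$ sides, such that any set of at most $r$ elements from one side is feasible. Let $\mathcal K_r$ consist of all $\mathcal I^\tau$ with $\mathcal I$ being $r$-sided.

### 5.1 Algorithm

**Lemma 7** Under a cardinality constraint or a knapsack constraint, a class $\mathcal K$ of bounded rank has an explicit algorithm with expected value at least $(\gamma(\mathcal K)-\varepsilon)\mathrm{OPT}$.

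**Proof** By Theorem 1, it suffices to treat a cardinality bound $\ell$. If $\ell\le\varepsilon^{-2}$, enumerate all solutions.

Otherwise, maximize $F^+(x)$ subject to $\sum_ex_e\le\ell$, and draw $R=\Pi(x)$. Then $\mathbb EF(R)\ge\gamma(\mathcal K)\mathrm{OPT}$. If $|R|>\ell$, keep a uniform $\ell$-subset. In that case Proposition 1 gives $F(R)\le(|R|/\ell)\mathrm{OPT}$, and the expected loss is at most
$$(1-\ell/|R|)F(R)\le\mathrm{OPT}\cdot(|R|-\ell)/\ell.$$
The mean and variance of $|R|$ are at most $\ell$, so $\mathbb E(|R|-\ell)^+\le\sqrt\ell\le\varepsilon\ell$. The second-stage sets are found by enumeration. ■

**Lemma 8** Let $r\ge4096$, and let $\lambda\ge2$ be the largest integer with $(4\lambda)^{2\lambda}\le r$. Then $\gamma(\mathcal K_r)\ge\lambda/(4r)$.

**Proof** Let $\mu$ be a distribution on feasible sets, with marginals $z$. We first claim that, if $z(A)\ge r/\lambda$, then $\Pi(z)\cap A$ contains a feasible set of expected size at least $\lambda/2$.

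Restrict $\mu$ to $A$ and merge parallel copies. Both marginals and Poisson rates add under merging, so we may assume that the constraint is $r$-sided with ground set $A$. Put $\theta=1/(8\lambda^2)$, and call $e$ *heavy* if $z_e\ge\theta$.

*Case 1: The heavy elements have mass at least $r/(2\lambda)$.* Draw $T\sim\mu$ independently of $\Pi(z)$. The feasible set $T\cap\Pi(z)$ has expected size at least
$$\frac r{2\lambda}\cdot\frac\theta2=\frac r{32\lambda^3}\ge\lambda.$$

*Case 2: The other elements have mass at least $r/(2\lambda)$.* Within each side, pack them greedily into bins of mass in $[\theta,2\theta)$, and group the bins into teams of $\lambda$. Each team has mass below $1/(4\lambda)$, and each side leaves mass below $1/(4\lambda)$ outside its teams. So there are at least $r$ teams.

The sample hits every bin of a given team with probability at least $(\theta/2)^\lambda\ge1/r$, independently across teams. With probability at least $1/2$, it therefore contains $\lambda$ elements of one side. This proves the claim.

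Now let $w$ be the objective. Put $G=\mathbb Eg(\Pi(z))$ and $A_t=\{e:w_e\ge t\}$. Let $t^*$ be the largest $t\ge0$ with $z(A_t)\ge r/\lambda$, or 0 if there is none. The claim gives $G\ge t^*\lambda/2$. Taking a sampled element of largest weight gives
$$G\ge\int_0^\infty\big(1-\mathrm e^{-z(A_t)}\big)\,dt\ge\frac\lambda{2r}\int_{t^*}^\infty z(A_t)\,dt.$$
Since the total mass is at most $r$, we obtain
$$w\cdot z\le rt^*+\int_{t^*}^\infty z(A_t)\,dt\le\frac{4r}\lambda G.\qquad\blacksquare$$

**Lemma 9** The class of $k$-systems with additive objectives has $\gamma\ge(1-\mathrm e^{-k})/k$.

**Proof** Let $\mu$ have marginals $z$, and discard the elements with $w_ez_e=0$. Generate $\Pi(z)$ from Poisson points $(e,t)$, with rate $z_e$ on $t\in[0,1]$. Give a point priority $w_e\psi(t)$, where $\psi(t)=1-\mathrm e^{-k(1-t)}$. Scan the points in decreasing priority, and accept a point if its element is new and can be added. Let $X$ be the set of accepted points.

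An element is *blocked* once it has been accepted or can no longer be added. Let $\theta_e$ be the priority at which $e$ becomes blocked, or 0 if it never does.

Fix a feasible $T$ and $\theta>0$. The elements accepted with priority at least $\theta$ form a maximal feasible subset of their union with $\{e\in T:\theta_e\ge\theta\}$. So the latter set is at most $k$ times as large. Integrating over $\theta$ and averaging over $T\sim\mu$ gives
$$k\sum_{(e,t)\in X}w_e\psi(t)\ge\sum_ez_e\theta_e.$$

Define $t_e$ by $w_e\psi(t_e)=\min\{\theta_e,w_e\psi(0)\}$. An additional point $(e,t)$ with $t<t_e$ would be accepted. The Mecke formula for Poisson processes therefore gives
$$\mathbb E\sum_{(e,t)\in X}w_e(1-\psi(t))\ge\sum_ez_ew_e\,\mathbb E\int_0^{t_e}(1-\psi(t))\,dt.$$
Combining the two inequalities,
$$k\,\mathbb Ew(X)\ge\sum_ez_ew_e\,\mathbb E\Big[\psi(t_e)+k\int_0^{t_e}(1-\psi(t))\,dt\Big]=(1-\mathrm e^{-k})\,w\cdot z.\qquad\blacksquare$$

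### 5.2 Hardness

**Lemma 10** Unless NP $=$ RP, the following hold under a first-stage partition matroid, for every $\varepsilon>0$.

(a) For $r\ge2$, the class $\mathcal K_r$ has no $(r-\varepsilon)$-approximation.

(b) For $k\ge2$, the $k$-systems of rank at most $k+1$ have no $(k+1-\varepsilon)$-approximation.

Both statements hold even if the categories share one constraint and have additive objectives with weights in $\{0,1\}$.

**Proof** Take an $r$-ary Label Cover instance. The articles are the triples $(i,u,a)$ with $1\le i\le r$, $u\in U$, and $a\in\Sigma$. We call $i$ the side of the article. The partition matroid allows one article for each pair $(i,u)$.

Two articles $(i,u,a)$ and $(i',u',a')$ with $i\ne i'$ are *compatible* if $\pi_i(a)=\pi_{i'}(a')$ in every hyperedge with $u_i=u$ and $u_{i'}=u'$. For a parameter $d\le r$, the shared constraint consists of two kinds of sets:

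- sets of pairwise compatible articles from distinct sides;
- sets of at most $d$ articles from one side.

Each hyperedge $(u_1,\ldots,u_r)$ is a category. It gives weight 1 to the articles $(i,u_i,a)$ and weight 0 to all others.

In the Yes case, using the labeling on every side gives value $r$ to every category.

In the No case, an independent set offers each category at most one article of weight 1 per side. It also gives each vertex a list of at most $r$ labels. A category can exceed value 1 only if its hyperedge has a collision. So the average value is at most $1+\delta r^3$. Since $\delta$ is arbitrary and $F$ is computable in polynomial time, no $(r-\varepsilon)$-approximation exists unless NP $=$ RP.

For (a), take $d=r$, which makes the constraint $r$-sided.

For (b), take $r=k+1$ and $d=2$. Since $k+1\le2k$, the $k$-system condition can fail only if some set $X$ has both a maximal feasible subset $\{e\}$ and a feasible subset $T$ of size $k+1\ge3$. Such a set $T$ meets every side. It therefore contains either $e$ or another article on the side of $e$. In both cases $\{e\}$ is not maximal. ■

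**Theorem 3** For arbitrarily large $\alpha$, there is a class of bounded rank with additive objectives that has an explicit $\alpha$-approximation under cardinality and knapsack constraints. Unless NP $=$ RP, every approximation for this class under partition matroids has factor $\Omega(\alpha\log\alpha/\log\log\alpha)$. Hence Theorem 2(b) is optimal up to an absolute constant factor.

**Proof** Take $\mathcal K_r$ and $\alpha=5r/\lambda$. Lemmas 7 and 8 give the algorithms. Lemma 10(a) excludes every constant factor below $r=\alpha\lambda/5$. Finally, $\lambda=\Theta(\log r/\log\log r)=\Theta(\log\alpha/\log\log\alpha)$. ■

**Theorem 4** Fix $k\ge2$ and $r\ge k+1$, and consider additive objectives over $k$-systems of rank at most $r$. Under a knapsack there is a $\big(k/(1-\mathrm e^{-k})+\varepsilon\big)$-approximation. Under a partition matroid there is no $(k+1-\varepsilon)$-approximation, unless NP $=$ RP.

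**Proof** Combine Lemmas 7, 9, and 10(b). ■

Since $\mathrm e^k>k+1$, we have $k/(1-\mathrm e^{-k})<k+1$, so the two problems are separated for every $k\ge2$. For $k=2$, a fraction $0.432$ of the optimum is attainable under a knapsack, while no constant fraction above $1/3$ is attainable under a partition matroid.

## 6 Conclusion

For every class closed under parallel copies, an explicit cardinality algorithm extends to a knapsack with arbitrarily small loss. Assuming NP $\ne$ RP, constant-factor approximability also extends to all matroids. For classes of bounded rank, the worst-case additional factor is $\Theta(\log\alpha/\log\log\alpha)$.

Two questions are not settled here. We do not know whether the square in Theorem 2(a) is necessary for unbounded rank. Our separations also do not decide whether knapsacks and matroids differ when the second stage is an intersection of $k$ matroids.
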